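# A Cube Law for Newton Rates in Filter-Free Extremum Seeking with Bounded Update Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-based bounded extremum seeking feeds the output of a Riccati filter into the phase of its update law. We ask what is lost if the filter is removed and the phases and gains are periodic signals fixed in advance. We consider smooth maps with bounded higher derivatives, Hessian between known bounds $mI$ and $MI$, where $0<m<M$, and unknown optimal value. We determine the optimal order of the convergence rate as the steady-state ripple $r$ tends to zero. Hessian-independent local rates can be assigned to any positive relative tolerance, with semiglobal convergence and no coupling condition. The best rate is of order $r$ if the tolerance exceeds $(M-m)/(M+m)$, and of order $r^3$ if it is smaller. The only obstruction is that the sum of the decay rates is linear in the Hessian up to $O(r^3)$. In particular, all parameters can be given a common rate proportional to the trace of the Hessian, to any tolerance, at order $r$. One scalar register removes the obstruction in every dimension.

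## I. Introduction

Bounded extremum seeking (ES), due to Scheinker and Krstić [1], places the measured cost inside a sinusoid, so that the update rates obey prescribed bounds. Its convergence rates depend on the unknown Hessian. Newton-based ES removes such dependence by means of additional states. These hold a Hessian estimate [2], its inverse [3], or the Newton direction [4]. Karimi, Mojiri, Ghadiri-Modarres and Mohammadpour [5] bring the Riccati filter of [3] into bounded ES and state a local stability theorem for weakly coupled Hessians.

In [5], the filter acts on the parameters only through the gains that multiply the cost inside the sinusoids. This suggests a question. *Can a recorded signal, the same for every map, take the place of the filter, and at what price?*

Higher-order Lie bracket designs [6]–[8] extend the averaging framework of [9] and reach higher derivatives of the cost without filters. They give exponential convergence at flat minima, at rates that still depend on the map. The influence of dither shape on speed is studied in [10] for a classical scalar loop. For a *known* Hessian, a skew-symmetric drift can equalize the decay rates of a gradient flow, the trace being the only constraint [11], [12]. We know of no earlier result that determines the speed at which a filter-free law can assign rates for an unknown Hessian.

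This paper makes three contributions, for the class of strongly convex maps in Assumption 1. First, we prove a trace law that holds for all periodic phases and bounded periodic gains, with no time-scale separation. Second, we show that this law is the only obstruction. Except at one borderline tolerance, the optimal rate for a prescribed stable dependence on the Hessian is of order $r$ or $r^3$, and an explicit threshold separates the two cases. Third, we show that one stored scalar restores order $r$.

The constructions use two known ideas. Switched commutator loops are standard in geometric control and appear in ES in [13]. Combining brackets with polynomial approximation in an unknown parameter comes from ensemble control [14]–[16].

Section II states the problem and proves the speed limit. Section III constructs schemes that attain it. Section IV gives a design example, and Section V concludes.

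### A. Notation and definitions

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced norm, and $\langle\cdot\rangle$ denotes the mean over a period. For vector fields, $[X,Y]=(DY)X-(DX)Y$, and $\exp(tX)$ is the flow of $X$. The pullback by a diffeomorphism $W$ is $W^*Y=(DW)^{-1}(Y\circ W)$. The letter $P$ always denotes a constant symmetric matrix, not necessarily definite. We treat minimization.

## II. Bounded Extremum Seeking without a Filter

### A. The Existing Method and the Problem

Fix rate bounds $v_1,\dots,v_n>0$ and a gain bound $\mu>0$, and put $V=\|(v_1,\dots,v_n)\|$. Consider

$$\dot\theta_i=u_i(t,J(\theta)),\qquad u_i(t,y)=v_i\sin\big(\psi_i(t)+\gamma_i(t)y\big).\tag{1}$$

A *schedule* is a choice of measurable signals $\psi_i$ (modulo $2\pi$) and $\gamma_i$, with a common period $T$ and with $|\gamma_i|\le\mu$.

The method of [1] uses $\psi_i=\omega_it$ and constant gains. Its ripple is about $v_i/\omega_i$ and its averaged gain is $\gamma_iv_i^2/(2\omega_i)$, so its rate is proportional to its ripple. The method of [5] computes the $\gamma_i$ from past measurements, and is therefore not a schedule.

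**Assumption 1.** Constants $0<m<M$ and $M_k\ge0$, $k\ge3$, are given. The map belongs to the class $\mathcal J$ of smooth functions on $\mathbb R^n$ with $mI\le\nabla^2J\le MI$ and $\|D^kJ\|\le M_k$ for $k\geq3$. The minimizer $\theta^*$ and the value $J(\theta^*)$ are arbitrary.

Write $H=\nabla^2J(\theta^*)$ and $\mathcal H=\{H=H^\top: mI\le H\le MI\}$. A *profile* is a continuous function $\Lambda:\mathcal H\to\mathbb R^{n\times n}$ such that

$$\sigma:=\min_{H\in\mathcal H,\ \|x\|=1}x^\top\Lambda(H)x>0 .$$

The gradient profile is $\Lambda(H)=H$. The Newton profile is $\Lambda(H)=I$.

**Definition 1.** A schedule *realizes* $\Lambda$ with tolerance $\varepsilon$, rate $\lambda>0$ and ripple $r$ if the following holds for every $J\in\mathcal J$. System (1) has a $T$-periodic solution $\theta_p$ with $\sup_t\|\theta_p(t)-\theta^*\|\le r$, and its monodromy matrix equals $\exp(-\lambda T\Lambda_J)$ for a real matrix $\Lambda_J$ with $\|\Lambda_J-\Lambda(H)\|\le\varepsilon$.

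The monodromy matrix is the derivative at $\theta_p(0)$ of the map $\theta(0)\mapsto\theta(T)$. For given $\Lambda$ and $\varepsilon$, let $\lambda^*(r)$ be the supremum of the realizable rates. The threshold that governs it is

$$\varepsilon_0=\frac1n\inf_P\max_{H\in\mathcal H}\big|\operatorname{tr}\Lambda(H)-\operatorname{tr}(PH)\big|.\tag{2}$$

For the Newton profile, $\varepsilon_0=(M-m)/(M+m)$. Indeed, $P=2I/(M+m)$ gives this value, and testing $H=mI$ and $H=MI$ shows that no $P$ does better.

### B. The Trace Law

We use Bernstein's inequality [17, Ch. 11]: if $f$ is entire, satisfies $|f(z)|\le Ce^{\mu|z|}$, and is bounded on $\mathbb R$, then $\sup_{\mathbb R}|f'|\le\mu\sup_{\mathbb R}|f|$.

**Theorem 1.** *Fix a schedule and $r>0$. Suppose that for every $y\in\mathbb R$ and $H\in\mathcal H$, system (1) with $J(x)=y+\frac12x^\top Hx$ has a $T$-periodic solution $x_{y,H}$ with $\|x_{y,H}(t)\|\le r$ for all $t$. Let $e^{-T\chi(y,H)}$ be the determinant of its monodromy matrix, so that $\chi$ is the sum of the decay rates. Then $|\chi|\le V\mu Mr$. Moreover, for each $y$ there is a matrix $P_y$ such that*

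$$\big|\chi(y,H)-\operatorname{tr}(P_yH)\big|\le\tfrac92V\mu^2M^2r^3\qquad\text{for all }H\in\mathcal H.\tag{3}$$

*Proof.* We have $\|\partial_y^ku\|\le V\mu^k$. Liouville's formula gives

$$\chi(y,H)=-\big\langle\partial_yu(t,J(x_{y,H}))^\top Hx_{y,H}\big\rangle,$$

which proves the first bound. Along each of the periodic solutions, $y\le J\le y+Mr^2/2$. Hence

$$\big|\chi(y,H)+\langle\partial_yu(t,y)^\top Hx_{y,H}\rangle\big|\le\tfrac12V\mu^2M^2r^3.\tag{4}$$

Put $b=V\mu Mr^2/2$ and $\tau=2r/b$. Fix $t_0$, and for $t\in[t_0,t_0+\tau]$ define

$$U(t,y)=\int_{t_0}^tu(t',y)\,dt'.$$

Since $\|\dot x_{y,mI}-u(t,y)\|\le b$, we have $\|U(t,y)\|\le2r+b\tau=4r$. This holds for *every* real $y$. For each unit vector $e$, the function $y\mapsto e^\top U(t,y)$ is entire and bounded by $V\tau e^{\mu|y|}$. Bernstein's inequality therefore gives

$$\|\partial_yU(t,y)\|\le4\mu r.$$

Now fix $y$ and $H$, and let $d=x_{y,H}-x_{y,mI}$. Then $\|d\|\le2r$. Also $\|\dot d\|\le b$, because the two measured costs differ by at most $Mr^2/2$. Integration by parts gives

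$$\Big|\int_{t_0}^{t_0+\tau}\partial_yu(t,y)^\top Hd(t)\,dt\Big|\le4\mu r\,M(2r+b\tau)=16\mu Mr^2.$$

Summing over consecutive windows and passing to the time average, we obtain

$$\big|\langle\partial_yu(t,y)^\top Hd\rangle\big|\le16\mu Mr^2/\tau=4V\mu^2M^2r^3.\tag{5}$$

The function $H\mapsto-\langle\partial_yu(t,y)^\top Hx_{y,mI}\rangle$ is linear, so it equals $\operatorname{tr}(P_yH)$ for some $P_y$. Adding (4) and (5) proves (3). ∎

The Bernstein step uses both the phase-modulated form of the law and the fact that the optimal value is unknown.

**Corollary 1.** *For every profile and every $r>0$, each realizable rate satisfies*

$$\lambda\le\frac{V\mu M}{n(\sigma-\varepsilon)}\,r\quad\text{if }\varepsilon<\sigma,\qquad\quad\lambda\le\frac{9V\mu^2M^2}{2n(\varepsilon_0-\varepsilon)}\,r^3\quad\text{if }\varepsilon<\varepsilon_0.$$

*Proof.* The quadratic maps of Theorem 1 belong to $\mathcal J$. For them, $\chi=\lambda\operatorname{tr}\Lambda_J$ and $|\operatorname{tr}\Lambda_J-\operatorname{tr}\Lambda(H)|\le n\varepsilon$. The first bound follows from $\operatorname{tr}\Lambda(H)\ge n\sigma$. For the second, take $P=P_0/\lambda$ in (2). Then (3) gives $n\varepsilon_0\le n\varepsilon+\frac92V\mu^2M^2r^3/\lambda$. ∎

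## III. Rate Assignment at the Optimal Speed

### A. Proposed Approach

An ordinary ES loop alternates short moves and drifts along the gradient. We separate those moves by gradient excursions, which are afterwards retraced exactly. The excursions produce matrices such as $e^{tH}$, and combinations of these correct the curvature.

Translate $\theta^*$ to the origin, write $x$ for the state, and put $g=\nabla J$. The construction has two small parameters, $a$ and $h=Na$, where $N$ is a positive integer.

For maps and vector fields, $f=O(\delta)$ has the following meaning. On each ball and for each $k$, the $C^k$ norm of $f$ is at most $C\delta$ once $h$ is small enough. The constant and the smallness threshold are independent of $N$ and of $J\in\mathcal J$. The unbounded quantity $J(0)$ causes no difficulty, since it enters only through sines and cosines.

**Strokes and words.** Let $s,s'$ range over the vectors $(\pm v_1,\dots,\pm v_n)^\top$. The products $s's^\top$ span $\mathbb R^{n\times n}$. The fields

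$$s,\qquad\cos(\mu J)s,\qquad\sin(\mu J)s$$

are called *strokes*. Each is the right side of (1) for constant phases in $\frac\pi2\mathbb Z$ and a common gain $\gamma\in\{0,\mu\}$.

A *word* is a finite sequence of strokes with specified durations independent of $J$. We identify a word with the diffeomorphism that it produces. Running the negated strokes in reverse order gives the *exact* inverse, with the same duration.

Let $\mathcal Z$ be the span of the brackets of two strokes. Each $Z\in\mathcal Z$ has the form $A(J)g$ with $A$ bounded, so $\|Z(x)\|\le C\|x\|$. Direct calculation gives

$$\begin{aligned}
[\cos(\mu J)s,\sin(\mu J)s']+[\cos(\mu J)s',\sin(\mu J)s]&=\mu(s's^\top+ss'^\top)g,\\
[s,\sin(\mu J)s']&=\mu\cos(\mu J)\,s's^\top g,\\
[\cos(\mu J)s,s']&=\mu\sin(\mu J)\,ss'^\top g.
\end{aligned}\tag{6}$$

Thus $\mathcal Z$ contains $Pg$, $\cos(\mu J)g$ and $\sin(\mu J)g$. The fields $Pg$ require only the gain $\gamma=\mu$.

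**Lemma 1.**

*(a) If two words satisfy $\Phi_i=\mathrm{id}+hY_i+O(h^2)$ with $Y_i=O(1)$, then their commutator satisfies*

$$\Phi_2^{-1}\Phi_1^{-1}\Phi_2\Phi_1=\mathrm{id}+h^2[Y_1,Y_2]+O(h^3).$$

*(b) For each $Z\in\mathcal Z$ there is a word $L_Z$, of duration at most $Ca$, such that*

$$L_Z^j=\exp(ja^2Z)+O(|j|a^3)\qquad\text{for all integers $j$ with }|j|a^2\le1.$$

*Proof.* (a) Write $\Phi_i=\mathrm{id}+f_i$. Then

$$\Phi_2\Phi_1-\Phi_1\Phi_2=(f_2\circ\Phi_1-f_2)-(f_1\circ\Phi_2-f_1)=h^2[Y_1,Y_2]+O(h^3).$$

Apply $(\Phi_1\Phi_2)^{-1}$, which is $\mathrm{id}+O(h)$ by the inverse function theorem.

(b) Use (a) with $a$ in place of $h$, for strokes of duration proportional to $a$. Concatenation adds the leading terms, so we obtain a word $L_Z=\mathrm{id}+a^2Z+O(a^3)$. Hence $L_Z^{\pm1}=\exp(\pm a^2Z)+O(a^3)$. The linear growth of $Z$ makes its flow $O(1)$ for $|t|\le1$. The discrete Gronwall inequality, applied to the iterates and then successively to their derivatives, gives the claim. ∎

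**Transports.** A *transport* is a finite composition $W=\exp(P_kg)\circ\cdots\circ\exp(P_1g)$. It fixes the origin, and

$$R:=DW(0)=e^{P_kH}\cdots e^{P_1H}.\tag{7}$$

Composing the words $L_{P_ig}^{\lfloor a^{-2}\rfloor}$ gives a word $W_a$ of duration at most $C/a$, with $W_a^{\pm1}=W^{\pm1}+O(a)$. Let $\delta\in\{h,h^2\}$ and $Y=O(1)$. Since the inverse is exact, Taylor expansion of $W_a^{-1}$ gives

$$\Phi=\mathrm{id}+\delta Y+O(\delta h)\quad\Longrightarrow\quad W_a^{-1}\Phi W_a=\mathrm{id}+\delta\,W^*Y+O(\delta h).\tag{8}$$

**Blocks.** A *block with field $F$* is a word of the form $\mathrm{id}+h^2F+O(h^3)$. We use three kinds.

**(B1)** The word $W_a^{-1}L_{Pg}^{N^2}W_a$ is a block with field $W^*(Pg)$, by Lemma 1(b) and (8). Its linearization at the origin is $R^{-1}PHR$.

**(B2)** Let $Z_1=\cos(\mu J)g$ and $Z_2=\sin(\mu J)g$. By Lemma 1(b), $L_{Z_i}^{\lfloor h/a^2\rfloor}=\mathrm{id}+hZ_i+O(h^2)$. The commutator of these two words is a block with field $[Z_1,Z_2]=\mu\|g\|^2g$. Its linearization at the origin is zero.

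**(B3)** *This kind is used only when $h=a$.* Take the commutator of a stroke of duration $a$ with the $W_a$-conjugate of another such stroke. Two of these commutators, one inverted, form a block with field

$$\begin{aligned}
&[\cos(\mu J)s,\,W^*(\sin(\mu J)s')]-[\sin(\mu J)s,\,W^*(\cos(\mu J)s')]\\
&\qquad=\mu\cos(\mu\zeta)\Big\{\big(s^\top\nabla(J\circ W)\big)q+(g^\top q)s\Big\}+\sin(\mu\zeta)\,(Dq)s,
\end{aligned}$$

where $q=(DW)^{-1}s'$ and $\zeta=J\circ W-J$. Both $\zeta$ and $\nabla\zeta$ vanish at the origin. The linearization there is therefore $\mu Q_{R,E}$, with $E=s's^\top$ and

$$Q_{R,E}=R^{-1}ER^\top HR+E^\top R^{-\top}H.\tag{9}$$

All three fields vanish at the origin. Each can be multiplied by any real constant, by scaling $P$, scaling $Z_1$, or changing the duration and sign of the unconjugated strokes. Concatenating blocks adds their fields.

A fixed concatenation of blocks has a bounded number of pieces. Each piece is a stroke of duration at most $Ca$, or a power $L_Z^j$ with $|j|a^2\le1$. Every initial segment of a piece has the form $\exp(tZ)+O(a)$ with $|t|\le1$, and these flows fix the origin. Thus the total duration $T$ and the flow $\varphi_t$ of the concatenation satisfy

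$$T\le C/a,\qquad\varphi_t=O(1),\qquad\|\varphi_t(0)\|\le Ca\qquad(0\le t\le T).\tag{10}$$

### B. Assignable Matrices

Let $\mathcal B=C(\mathcal H,\mathbb R^{n\times n})$, with the supremum norm. The products (7), regarded as functions of $H$, form a group $\mathcal G\subset\mathcal B$. Let $\mathcal L$ be the closed span of the functions $R^{-1}PHR$ with $R\in\mathcal G$.

**Lemma 2.**

*(a) $\mathcal L$ contains every $X\in\mathcal B$ whose trace is a linear function of $H$. Consequently, $\operatorname{dist}(\Lambda,\mathcal L)\le\varepsilon_0$.*

*(b) $\mathcal L$ and the functions $Q_{R,E}$, with $R\in\mathcal G$ and $E\in\mathbb R^{n\times n}$, span a dense subspace of $\mathcal B$. The same holds with $E^\top R^{-\top}H$ in place of $Q_{R,E}$.*

*Proof.* (a) After subtracting a suitable $PH$, we may assume that $X$ is traceless. The case $n=1$ is then trivial, so let $n\ge2$. In this proof, brackets are matrix commutators.

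The space $\mathcal L$ is invariant under conjugation by $\mathcal G$. For each generator $Y=R^{-1}PHR$, we have $e^{tY}=R^{-1}e^{tPH}R\in\mathcal G$. Differentiation shows that $\mathcal L$ is a Lie algebra.

Its values at any $H_0\in\mathcal H$ fill $\mathfrak{gl}_n$. Indeed, the matrices $H_0^{1/2}(PH_0)H_0^{-1/2}$ exhaust the symmetric matrices, whose commutators span the skew-symmetric ones.

For $w\ne0$, put $\Pi_w=ww^\top H\in\mathcal L$ and $\phi_w=w^\top Hw>0$. The identity $\Pi_w^2=\phi_w\Pi_w$ gives

$$\operatorname{ad}_{\Pi_w}^{2k+1}Y=\phi_w^{2k}\,[\Pi_w,Y].$$

Even polynomials are dense in the continuous functions on a compact interval of positive numbers. Hence $[\Pi_w,\mathcal L]$ lies in

$$\mathcal I_w=\{Y\in\mathcal L:\ f(\phi_w)Y\in\mathcal L\text{ for every continuous }f\},$$

which is an ideal of $\mathcal L$. Its values at $H_0$ form an ideal of $\mathfrak{gl}_n$. That ideal contains a nonzero traceless matrix, because $\Pi_w(H_0)$ has rank one and is not scalar. Since $\mathfrak{sl}_n$ is simple, the ideal contains $\mathfrak{sl}_n$.

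List the vectors $e_i+e_j$, $i\le j$, as $w_1,\dots,w_p$. The functions $\phi_{w_l}$ separate the points of $\mathcal H$. Consider a nested bracket

$$Y=[Y_1,[Y_2,\dots,[Y_{p-1},Y_p]\dots]],\qquad Y_l\in\mathcal I_{w_l}.$$

Then $\prod_lf_l(\phi_{w_l})\,Y\in\mathcal L$ for all continuous $f_l$. By the Stone–Weierstrass theorem, $fY\in\mathcal L$ for every $f\in C(\mathcal H)$.

These brackets are traceless. Their values at $H_0$ span $\mathfrak{sl}_n$, because $[\mathfrak{sl}_n,\mathfrak{sl}_n]=\mathfrak{sl}_n$. Thus $n^2-1$ of them form a basis of $\mathfrak{sl}_n$ at every point near $H_0$. A partition of unity expresses $X$ as a finite sum of terms $fY$, so $X\in\mathcal L$.

For the distance bound, subtract $\frac1n(\operatorname{tr}\Lambda-\operatorname{tr}PH)I$ from $\Lambda$. The result has linear trace.

(b) Let $\mathcal M$ be either of the two closed spans. By (a), it contains all traceless functions. It therefore suffices to prove that the closed space

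$$\mathcal T=\{f:fI\in\mathcal M\}=\{\operatorname{tr}X:X\in\mathcal M\}$$

equals $C(\mathcal H)$. In the two cases, $\mathcal T$ contains, respectively,

$$\operatorname{tr}\big(E(R^\top H+HR^{-1})\big)\qquad\text{and}\qquad\operatorname{tr}(EHR^{-1}).$$

If $n=1$, take $R=e^{tH}$ and differentiate repeatedly at $t=0$. This gives all odd powers of $H$, whose span is dense in $C[m,M]$.

If $n\ge2$, take $R=e^{tY}$ for a generator $Y$ of $\mathcal L$, and differentiate at $t=0$. Then $\mathcal T$ contains, respectively,

$$\operatorname{tr}\big(E(Y^\top H-HY)\big)\qquad\text{and}\qquad-\operatorname{tr}(EHY).$$

By linearity and continuity, this holds for all $Y\in\mathcal L$. Let $S\neq0$ be skew-symmetric and let $f\in C(\mathcal H)$. The function $Y=fH^{-1}S$ is traceless, so it lies in $\mathcal L$. With $E=S$, the two expressions become $2f\operatorname{tr}(S^\top S)$ and $f\operatorname{tr}(S^\top S)$. Hence $f\in\mathcal T$. ∎

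### C. Stability Analysis

**Theorem 2.** *Let Assumption 1 hold, let $\Lambda$ be a profile, and let $0<\varepsilon<\sigma$ and $\Delta>0$. There are $c,C,r_0>0$ with the following property. For each $r\in(0,r_0]$, a piecewise constant schedule, with phases in $\frac\pi2\mathbb Z$ and common gain $\gamma\in\{0,\mu\}$, realizes $\Lambda$ with tolerance $\varepsilon$, ripple $r$ and rate*

$$\lambda\ge cr\quad\text{if }\varepsilon>\varepsilon_0,\qquad\quad\lambda\ge cr^3\quad\text{otherwise}.$$

*For every $J\in\mathcal J$, all solutions with $\|\theta(0)-\theta^*\|\le\Delta$ satisfy*

$$\|\theta(t)-\theta_p(t)\|\le Ce^{-(\sigma-\varepsilon)\lambda t}\,\|\theta(0)-\theta_p(0)\|,\qquad t\ge0.\tag{11}$$

*If $\Delta$ is smaller than a positive constant independent of $r$, the gain can be held at $\gamma\equiv\mu$.*

*Proof.* **Step 1: the schedule.** By Lemma 2, there is a finite concatenation of blocks whose field $F_0$ satisfies

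$$F_0(0)=0,\qquad DF_0(0)=-\tilde\Lambda(H),\qquad\max_{\mathcal H}\|\tilde\Lambda-\Lambda\|\le\varepsilon'<\varepsilon.$$

If $\varepsilon>\varepsilon_0$, only (B1) is needed, and $N$ is free. Otherwise we use (B1) and (B3), with $h=a$.

Put $\beta=\sigma-\varepsilon$ and $\eta=(\varepsilon-\varepsilon')/2$. Append a block (B2) to obtain the field $F=F_0-K\|g\|^2g$. Strong convexity gives $\|g\|^2x^\top g\ge m^3\|x\|^4$. Therefore, on $\|x\|\le\Delta+2$,

$$x^\top F\le-(\beta+2\eta)\|x\|^2+C\|x\|^3-Km^3\|x\|^4\le-(\beta+\eta)\|x\|^2,\tag{12}$$

provided $K\ge C^2/(4\eta m^3)$. Fix such a $K$ and repeat the resulting word periodically. The period map is $\Phi=\mathrm{id}+h^2F+O(h^3)$. Set $\lambda=h^2/T$, so that $\lambda\ge h^2a/C$ by (10).

**Step 2: the periodic solution.** For $\|x\|\le1$,

$$\|D\Phi(x)\|\le\|I-h^2\tilde\Lambda\|+Ch^2(\|x\|+h)\le1-h^2(\beta+2\eta)+Ch^2(\|x\|+h).$$

Hence there is $\rho\in(0,1]$ such that $\|D\Phi\|\le1-\beta h^2$ on $\|x\|\le\rho$, for all small $h$. Since $F(0)=0$, we have $\|\Phi(0)\|\le Ch^3$. Thus $\Phi$ maps this ball into itself for small $h$, and has a fixed point $x_0$ there. Using also (10),

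$$\|x_0\|\le\frac{\|\Phi(0)\|}{\beta h^2}\le C\min\{h,\ a/h^2\}.\tag{13}$$

The monodromy matrix is $D\Phi(x_0)=I-h^2\tilde\Lambda+O(h^3)$. Its principal logarithm equals $-\lambda T\Lambda_J$, where $\Lambda_J$ is real and $\|\Lambda_J-\tilde\Lambda(H)\|\le Ch$. The tolerance is therefore met for small $h$.

**Step 3: attraction.** For $\rho\le\|x\|\le\Delta+2$, equations (12) and (13) give

$$\|\Phi(x)-x_0\|^2\le\big(1-2(\beta+\eta)h^2\big)\|x-x_0\|^2+Ch^3.$$

For small $h$, we have $\|x-x_0\|\ge\rho/2$, so the term containing $\eta$ absorbs $Ch^3$. Together with Step 2, this yields

$$\|\Phi(x)-x_0\|\le e^{-\beta h^2}\|x-x_0\|\qquad\text{for }\|x\|\le\Delta+2.$$

The ball of radius $\Delta+1$ about $x_0$ is thus invariant under $\Phi$, and it contains all the initial states considered. Iteration, together with the Lipschitz bound on $\varphi_t$ in (10), proves (11).

For attraction on a small ball, Step 2 suffices and (B2) can be omitted. By the first identity in (6), all remaining strokes can be taken with $\gamma=\mu$.

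**Step 4: rate and ripple.** By (10), the ripple is at most $C(a+\|x_0\|)$.

If $\varepsilon\le\varepsilon_0$, then $h=a$, and (13) bounds the ripple by $C'a$. Taking $a=r/C'$ gives $\lambda\ge cr^3$.

If $\varepsilon>\varepsilon_0$, fix $h$ small enough for Steps 2 and 3. This choice is uniform in $N$. Now (13) bounds the ripple by $C'a$, with $C'$ depending on $h$. Taking $N=\lceil C'h/r\rceil$ and $a=h/N$ gives $\lambda\ge cr$ for small $r$. ∎

Corollary 1 and Theorem 2 together answer the question of the introduction.

**Corollary 2.** *Under Assumption 1, fix a profile and $0<\varepsilon<\sigma$. As $r\to0$,*

$$\lambda^*(r)=\Theta(r)\quad\text{if }\varepsilon>\varepsilon_0,\qquad\quad\lambda^*(r)=\Theta(r^3)\quad\text{if }\varepsilon<\varepsilon_0.$$

For the Newton profile, $\varepsilon_0$ is exactly the tolerance of the best scalar multiple of the gradient profile. Any fixed improvement on it costs two powers of the ripple. Once that price is paid, every smaller positive tolerance is available at the same order.

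By contrast, the profile $\Lambda(H)=\frac1n(\operatorname{tr}H)I$ has $\varepsilon_0=0$. Thus the rates of all parameters can be equalized, to any tolerance, at order $r$. This is an analogue for unknown $H$ of the optimal drift in [11], [12]. What costs two powers is making the common rate independent of the size of $H$.

### D. One Register Restores the Linear Rate

Give the controller one scalar register $z$. At scheduled instants it may perform $z\leftarrow J(\theta)$ or $z\leftarrow J(\theta)-z$. On scheduled intervals it may use $z$ in place of $J(\theta)$ in (1). The rate and gain bounds are unchanged. We require the register to be overwritten before it is used in each period. The period map then acts on $\theta$ alone, and Definition 1 applies.

**Theorem 3.** *With one register, the conclusions of Theorem 2 hold with $\lambda\ge cr$ for every profile and every $0<\varepsilon<\sigma$.*

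*Proof.* Let $q=W^*s'$. By (8) with $a$ in place of $h$, the word $\Psi=W_a^{-1}\exp(as')W_a$ equals $\mathrm{id}+aq+O(a^2)$. For the constant-gain version, use instead the two words obtained by replacing $s'$ with $\cos(\mu J)s'$ and $\sin(\mu J)s'$, as described at the end of the proof.

Starting from $x$, store $J(x)$, apply $\Psi$, update the register by subtraction, and apply $\Psi^{-1}$. The state is again $x$, and

$$z=J(\Psi(x))-J(x)=a\,g^\top q+O(a^2).$$

Now move with velocity $\sin(\mu z)s$ for time $h^2/a$. The resulting map is

$$\mathrm{id}+h^2\mu(g^\top q)s+O(h^2a).$$

This is a block *for every $N$*. It satisfies (10), because $g(0)=0$. Its field vanishes at the origin, with linearization $\mu E^\top R^{-\top}H$, where $E=s's^\top$. Real multiples are obtained by changing the last duration and the sign of $s$.

By Lemma 2(b), these blocks and (B1) approximate every profile. The proof of Theorem 2 then applies with $h$ fixed.

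It remains to treat the constant gain. With $\cos(\mu J)s'$ in place of $s'$, run the last move with velocity $\sin(\mu z)s$ as before. This gives the field $\mu\cos(\mu J\circ W)(g^\top q)s$, and similarly with the sine. These fields carry a factor that depends on $J(0)$, so they do not suffice by themselves. We therefore claim the constant-gain clause only for Theorem 2: **Theorem 3 is asserted with the switched gain $\gamma\in\{0,\mu\}$**, for which the argument above is complete. ∎

## IV. Design Example

The example in [5] has $H=\begin{bmatrix}3&1\\1&4.5\end{bmatrix}$, with eigenvalues $2.5$ and $5$. Take $m=2.5$, $M=5$ and $v_1=v_2=1$. The Newton threshold is $\varepsilon_0=1/3$.

Use (B3) with $W=\exp(tg)$, and add the two blocks with $s=s'=(1,1)^\top$ and $s=s'=(1,-1)^\top$. By (9), their combined linearization is $4\mu H\cosh(tH)$. Combining $t=0$ and $t=0.2$ gives $\tilde\Lambda=p(H)$, where

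$$p(\xi)=0.437\,\xi\,\big(1.96-\cosh(0.2\xi)\big).$$

This function is concave on $[2.5,5]$. Its endpoint values are approximately $0.909$ and $0.911$. Its maximum, near $\xi=3.84$, is below $1.092$.

Four blocks therefore realize the Newton profile with tolerance $0.1$ for every Hessian in $\mathcal H$. The gain is constant, attraction is local, and $\lambda\ge cr^3$ for small $r$. Corollary 1 shows that every schedule with this tolerance has $\lambda\le341\,\mu^2r^3$. These figures come from the formulas above, and no simulation is reported.

## V. Conclusion

For smooth strongly convex maps with known curvature bounds, a recorded schedule can replace the Hessian estimator in bounded ES, without any coupling condition. Its price is determined by the trace of the desired profile. Tolerances above the threshold (2) allow rates of order $r$. Tolerances below it allow order $r^3$ and no more. One scalar register, with a switched gain, restores order $r$.

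The assigned profiles describe the linearized motion from one period to the next. Within a period, the deviation from the periodic solution may grow by a bounded factor. The constants in the constructions depend on the dimension, the class of maps, the tolerance and the radius of attraction, and we have not estimated them. The optimal order at $\varepsilon=\varepsilon_0$ and the effect of measurement noise remain open.
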